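# Exact Worst-Case Rates for Diagonal Adaptive Passive-Aggressive Learning on Non-Negative Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how far the guarantees of NN-APA, an adaptive Passive-Aggressive method for online Non-negative Matrix Factorization, can be improved. Its published regret bound has two gaps: (i) it depends on the largest distance between an iterate and the comparator, which is left uncontrolled; (ii) it does not cover NN-APA-II, the variant used in experiments. We settle both in the online regression model of that bound, for diagonal adaptation, absolute loss, bounded non-negative data, a zero initial point, and fixed rank $k\ge2$ and parameters. Suppose a bounded non-negative comparator has total squared loss at most $L\le T$ over $T$ rounds, and let $\nu=(1+L)/T$. We prove that the worst-case mean absolute error of NN-APA-II is $\Theta(\nu^{1/2^k})$. Its first-order predecessor achieves $O(\nu^{1/2})$, so every additional latent dimension costs exactly one square root. The upper bound needs non-negativity: without clipping, the loss on noiseless data can be linear in $T$ at rank 4. For NN-APA-I with $k\ge5$, the worst-case regret on noiseless data is $\Theta(T^{3/2})$, which makes the published fixed-parameter bound tight.

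**CCS Concepts:** Theory of computation → Online learning theory

**Keywords:** Non-Negative Matrix Factorization, Passive-Aggressive Learning, Adaptive Regularization, Lower Bounds

## 1. INTRODUCTION

Online Non-negative Matrix Factorization (NMF) maintains a non-negative vector for every user and every item, and revises two of these vectors whenever a rating arrives. Each revision is a step of non-negative linear regression. The NN-PA method of Blondel et al. [3] takes this step with the Passive-Aggressive (PA) rule [5]. Liu et al. [8] replaced its Euclidean metric by the AdaGrad metric [6, 9]. The resulting method, NN-APA, performed well on recommendation data. For the variant NN-APA-I, they bounded the regret by

$$\frac{D^2}{2C}\operatorname{tr}(G_T)+C\operatorname{tr}(G_T),\qquad D=\max_t\|\mathbf w_t-\mathbf w^*\|, \tag{1}$$

where $G_T$ is the final metric and $C$ is the aggressiveness parameter. Substituting $C=D/\sqrt2$, they concluded that NN-APA has a better guarantee than NN-PA.

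This analysis leaves two questions. First, $D$ is produced by the run itself, and the non-negative orthant is unbounded. Can $D$ be replaced by the initial distance, at least when the ratings fit the model exactly? Second, the experiments in [8] use NN-APA-II and suggest that its robustness comes from the non-negativity constraint. What does that constraint guarantee?

We answer both questions with matching upper and lower bounds. Our main result is that NN-APA-II turns a mean squared noise level $\nu$ into a worst-case mean absolute error (MAE) of order $\nu^{1/2^k}$. The lower bound passes the error through the coordinates one at a time, amplifying it at each. The upper bound shows that non-negativity allows no stronger amplification. It makes no assumption on the iterates and loses no logarithmic factor. Table 1 gives the noiseless case.

| Method | Rank | Worst-case cumulative loss |
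|---|---|---|
| NN-PA-I, NN-PA-II (standard analysis [3, 5]) | any $k$ | $O(T^{1/2})$ |
| NN-APA-II (Theorem 1) | $k\ge2$ | $\Theta(T^{1-2^{-k}})$ |
| NN-APA-I (Theorem 2) | $k\ge5$ | $\Theta(T^{3/2})$ |
| NN-APA-II without clipping (Theorem 3) | $k\ge2$ | $\Omega(T^{1/2+\lfloor k/2\rfloor/4})$ |
| NN-APA-II clipped to $[0,1]^k$ (Theorem 3) | $k\ge2$ | $\Theta(T^{3/4})$ |

*Table 1: Absolute loss on bounded, non-negative, noiseless data. Adaptation is diagonal, the initial point is zero, and the rank and parameters are fixed as $T$ grows.*

Section 2 fixes the model and recalls the algorithms. Section 3 builds the hard sequences, and Section 4 derives the exact rates. Section 5 isolates the effect of the constraint. Section 6 discusses earlier work, and Section 7 concludes. The upper bound of Theorem 1 is proved in the appendix.

## 2. PROBLEM FORMULATION

We first describe the regression model in which (1) is stated, and then recall the NN-APA updates.

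### 2.1 Problem Settings

The learner starts from $\mathbf w_1=0$. In round $t=1,\dots,T$ it receives $\mathbf x_t\in[0,1]^k$, predicts $\mathbf w_t\cdot\mathbf x_t$, and observes $y_t\in[0,1]$. Its residual and loss are

$$r_t=\mathbf w_t\cdot\mathbf x_t-y_t,\qquad \ell_t=|r_t|.$$

This is the loss of [8] with insensitivity $\epsilon=0$. A comparator $\mathbf w^*\in[0,1]^k$ has loss $\ell^*_t=|\mathbf w^*\cdot\mathbf x_t-y_t|$.

A sequence and a comparator form an *instance of noise $L$* if $\sum_t(\ell_t^*)^2\le L$. We take $0\le L\le T$, since the zero comparator always achieves $L=T$. When $L=0$ the instance is *noiseless*, and cumulative loss equals regret. We write

$$\nu=\frac{1+L}{T},\qquad D=\max_{t\le T+1}\|\mathbf w_t-\mathbf w^*\|.$$

Every such sequence occurs in an NMF run. Let one user rate $T$ distinct items, and initialize the factor of item $t$ to $\mathbf x_t$. The user's factor is then $\mathbf w_t$.

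### 2.2 The NN-APA Method: Revisited

Fix $C,\delta>0$. Diagonal NN-APA [8, Algorithm 1] uses the diagonal matrix $G_t$ with entries

$$G_{t,i}=\Big(\delta+\sum_{s\le t:\ \ell_s>0}x_{s,i}^2\Big)^{1/2}.$$

With $q_t=\mathbf x_t^\top G_t^{-1}\mathbf x_t$, it updates

$$\mathbf w_{t+1}=\max\big(0,\ \mathbf w_t-\tau_t\operatorname{sgn}(r_t)G_t^{-1}\mathbf x_t\big),\qquad
\tau_t=\begin{cases}\min(C,\ell_t/q_t)&\text{(NN-APA-I)}\\ \ell_t/\big(q_t+\frac1{2C}\big)&\text{(NN-APA-II).}\end{cases} \tag{2}$$

If $\mathbf x_t=0$, the iterate does not move. Replacing $G_t$ by the identity gives NN-PA with its clipped update.

Throughout, the constants in $O,\Omega,\Theta,\lesssim,\gtrsim$ depend only on $k,C,\delta$. Put $\kappa=\min\{C,(k+\frac1{2C})^{-1}\}$. When $\ell_t>0$ we have $G_{t,i}\ge x_{t,i}$, so $q_t\le k$. Hence

$$\tau_tq_t\le\ell_t,\qquad \kappa\ell_t\le\tau_t\le2C\quad\text{if }\ell_t\le1. \tag{3}$$

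The first inequality holds for every $\ell_t$. For NN-APA-II we also have $\kappa\ell_t\le\tau_t\le2C\ell_t$ for every $\ell_t$.

The next lemma is the usual PA inequality [5] in the metric $G_t$.

**LEMMA 1.** *NN-APA-II satisfies*

$$\|\mathbf w_{t+1}-\mathbf w^*\|_{G_t}^2\le\|\mathbf w_t-\mathbf w^*\|_{G_t}^2-\kappa\ell_t^2+2C(\ell_t^*)^2 .$$

PROOF. Clipping moves no coordinate away from $\mathbf w^*$. Before clipping, the squared distance changes by at most

$$-2\tau_t(\ell_t-\ell^*_t)+\tau_t^2q_t=-\tau_t\ell_t+2\tau_t\ell_t^*-\frac{\tau_t^2}{2C}\le-\kappa\ell_t^2+2C(\ell_t^*)^2.\qquad\square$$

With the identity metric this inequality telescopes. Thus NN-PA-II has $\sum_t\ell_t^2\lesssim1+L$, and its MAE is $O(\nu^{1/2})$. On noiseless data, the squared distance of NN-PA-I falls by at least $\tau_t\ell_t\ge\min(C\ell_t,\ell_t^2/k)$ per round, so its cumulative loss is $O(\sqrt T)$.

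## 3. THE PROPOSED CONSTRUCTION

In this section we drop the time index, so $w_i$ and $G_i$ denote the current weight and metric entry of coordinate $i$. Let $\mathbf b_i$ be the $i$-th unit vector and take $\mathbf w^*=\mathbf b_k$. For $i<k$, call $G_iw_i^2$ the *energy* of coordinate $i$. Call $m=1-w_k$ the *deficit*.

Two operations drive the construction. A *pump* balances the excess $w_i$ against the deficit, so that $G_i$ grows while the weights hardly move. A *transfer* uses the resulting energy to raise an unused coordinate. That coordinate has a small metric entry, so it acquires a large weight and can be pumped in turn.

Assume that $T$ is large in terms of $k,C,\delta$, and let $n=\lfloor T/(4k)\rfloor$. The *opening round* is $\mathbf x=\mathbf b_1+\mathbf b_k$, $y=1$. It leaves $w_1=w_k=a$ for a constant $a$, and $a\in(0,1/2]$ by (3). Fix

$$\zeta=a/4,\qquad c_0\in(0,1/2]\ \text{ with }\ 2Cc_0^2/\sqrt\delta\le\zeta/8. \tag{4}$$

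A *coupled round* $(i,\xi)$ has $\mathbf x=\xi\mathbf b_i+\zeta\mathbf b_k$ and $y=\zeta$. It is noiseless, and its residual is $r=\xi w_i-\zeta m$. If $r<0$, then $w_i$ rises by $\tau\xi/G_i$ and $m$ falls by $\tau\zeta/G_k$. If $r>0$, both move the other way.

Each of our sequences has fewer than $4k$ phases of at most $n$ rounds, and is padded to length $T$ with rounds $(\mathbf x,y)=(0,0)$. Every phase in this section changes $m$ by $O(T^{-1/2})$. Hence $m\in[3/8,1]$ throughout. The proofs show that the other weights also stay non-negative, so clipping never occurs.

### 3.1 Amplifying the Error

The following three lemmas hold for both variants. Only the first uses noise.

**LEMMA 2 (Seed).** *After the opening round, at most $n$ rounds of total noise at most $L$ yield $w_1\ge a$ and $w_1^2\gtrsim1+L$.*

PROOF. Let $N=\min(\lfloor L\rfloor,n)$. If $N=0$, do nothing. Otherwise present $\mathbf x=\xi\mathbf b_1$, $y=1$ for $N$ rounds, with $\xi=c_0/\sqrt N$. Each round costs the comparator 1.

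By induction, (3) and (4) give $\xi w_1\le c_0a+2Cc_0^2/\sqrt\delta\le1/2$. So every residual lies in $[-1,-1/2]$. Since $G_1^2\le\delta+2$, each round raises $w_1$ by $\Omega(\xi)$, for a total of $\Omega(\sqrt N)$. $\square$

**LEMMA 3 (Pump).** *Let $i<k$ and $w_i=W\ge a$. There are $n$ noiseless rounds, during which $W\le w_i\le2W$, after which*

$$G_iw_i^2\gtrsim W\sqrt T,\qquad G_k\ge\zeta\sqrt n .$$

PROOF. Use coupled rounds $(i,\xi)$ with $\xi=\zeta m/w_i-\eta$, where $0<\eta\le\zeta/(16W)$. As long as $w_i\in[W,2W]$, we have $\zeta/(8W)\le\xi\le1/4$ and $r=-\eta w_i<0$. The loss is positive, so the metric is updated.

By (3), $w_i$ rises by at most $|r|/\xi$ and $m$ falls by at most $|r|/\zeta$. Choose $\eta$ so small that each moves by at most $\min(a,1/T)$ over the whole phase. At the end, $G_i\ge\zeta\sqrt n/(8W)$ and $G_k\ge\zeta\sqrt n$. $\square$

Because the inputs are non-negative, one update cannot raise one weight and lower another. A transfer therefore goes through the deficit.

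**LEMMA 4 (Transfer).** *Let $i,j<k$, where coordinate $j$ is unused. Suppose that $w_i\ge a$, $G_k\ge\zeta\sqrt n$, and $G_iw_i^2\gtrsim B$ for some $B\in[\sqrt T,2T]$. Then at most $n$ noiseless rounds yield $w_j^2\gtrsim B$.*

PROOF. Let $W,G,m_0$ be the initial values of $w_i,G_i,m$, and put

$$N=\lfloor\min\{n,\ GW^2/(2C)\}\rfloor\gtrsim B.$$

Play $N$ coupled rounds by the following rule:

- If $m\ge m_0$, play the *up round* $(j,\ c_0/\sqrt N)$.
- If $m<m_0$, play the *down round* $(i,\ 2\zeta/w_i)$.

We check the residuals by induction. In an up round, $\xi w_j\le2Cc_0^2/\sqrt\delta\le\zeta/8$, so $r\in[-\zeta,-\zeta/4]$. In a down round, $r=\zeta(2-m)\in[\zeta,2\zeta]$. While $w_i\ge W/2$, a down round has $\xi\le a/W\le1$ and lowers $w_i$ by at most $2Ca/(WG)\le C/(WG)$. By the choice of $N$, the bound $w_i\ge W/2$ persists.

Every round thus has $\tau=\Theta(1)$. Also $\zeta\sqrt n\le G_k\le\sqrt{\delta+T}$. So an up round lowers $m$ by $\Theta(T^{-1/2})$, and a down round raises it by $\Theta(T^{-1/2})$. The rule keeps $m$ within one such step of $m_0$. The numbers of rounds of the two types therefore satisfy $N_{\rm down}\lesssim N_{\rm up}+1$, which gives $N_{\rm up}\gtrsim N$.

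Finally, $G_j^2\le\delta+c_0^2$, so each up round raises $w_j$ by $\Omega(N^{-1/2})$. Hence $w_j\gtrsim\sqrt N$. $\square$

### 3.2 Converting the Error into Loss

**LEMMA 5 (Drain).** *Let $i<k$, $w_i=W>0$ and $G_i=G$.*

*(a) For NN-APA-II, there are $n$ noiseless rounds, each with loss $\Omega(\sqrt{GW^2/T})$.*

*(b) For NN-APA-I, let $N=\lfloor\min\{n,W^2/(16C^2)\}\rfloor$. There are $N$ noiseless rounds, each with loss at least $W/2$, after which $w_i\ge W/2$ and $G_i\ge\sqrt N$.*

PROOF. (a) Present $\mathbf x=\xi\mathbf b_i$, $y=0$ with $\xi^2=G/(4Cn)$. Since $G\le\sqrt{\delta+T}$, we have $\xi\le1$ for large $T$. Each round multiplies $w_i$ by at least $1-2C\xi^2/G=1-1/(2n)$. Thus $w_i\ge W/2$ throughout, and each loss is at least $\xi W/2$.

(b) Present $\mathbf x=\mathbf b_i$, $y=0$. In the $s$-th round $G_i\ge\sqrt s$, so $w_i$ falls by at most $C/\sqrt s$. The total fall is at most $2C\sqrt N\le W/2$. $\square$

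Algorithm 1 assembles the phases. The learner is deterministic, so the whole sequence can be computed in advance.

> **Algorithm 1** The hard sequence for NN-APA-II
>
> **Input:** $T,L,k,C,\delta$
>
> 1. Play the opening round and seed coordinate 1.
> 2. For $j=1,\dots,k-2$: pump coordinate $j$, then transfer from $j$ to $j+1$.
> 3. Pump coordinate $k-1$, then drain it.

## 4. REGRET ANALYSIS

We now show that no instance is worse than Algorithm 1 by more than a constant factor.

**THEOREM 1.** *Fix $k\ge2$ and $C,\delta>0$, and run diagonal NN-APA-II in the setting of Section 2.1. For all sufficiently large $T$ and all $L\in[0,T]$, the suprema over instances of noise $L$ satisfy*

$$\sup\frac1T\sum_t\ell_t=\Theta\big(\nu^{2^{-k}}\big),\qquad
\sup\frac1T\sum_t\ell_t^2=\Theta\big(\nu^{2^{1-k}}\big),\qquad
\sup\frac{D^2}{T}=\Theta\big(\nu^{2^{2-k}}\big).$$

*A single instance attains all three orders.*

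PROOF. The upper bounds are proved in the appendix. For the lower bounds, run Algorithm 1 and put $B_j=T\nu^{2^{-j}}$. Then $B_0=1+L$, and $B_j=\sqrt{TB_{j-1}}\in[\sqrt T,2T]$ for $j\ge1$.

The seed gives $w_1^2\gtrsim B_0$. If $w_j^2\gtrsim B_{j-1}$, the pump gives $G_jw_j^2\gtrsim B_j$. The next transfer then gives $w_{j+1}^2\gtrsim B_j$, and in particular $w_{j+1}\ge a$.

Before the drain, therefore, $w_{k-1}^2\gtrsim B_{k-2}$ and $G_{k-1}w_{k-1}^2\gtrsim B_{k-1}$. The first inequality bounds $D^2$ from below. By Lemma 5(a), the second yields $n$ rounds of loss $\Omega(\sqrt{B_{k-1}/T})=\Omega(\nu^{2^{-k}})$. $\square$

*Remark.* On noiseless data, the MAE of NN-APA-II tends to zero at every fixed rank, although $D$ can grow polynomially in $T$ once $k\ge3$. At $k=5$, the smallest rank in the tables of [8], its worst-case MAE is $\Theta(T^{-1/32})$. That of NN-PA-II is $O(T^{-1/2})$.

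NN-APA-I has capped steps, so it corrects a large error slowly. This makes its worst case much larger.

**THEOREM 2.** *Fix $k\ge5$ and $C,\delta>0$, and run diagonal NN-APA-I in the setting of Section 2.1. Every instance has $D=O(\sqrt T)$ and $\sum_t\ell_t=O(T^{3/2})$. For all sufficiently large $T$, some noiseless instance has $D=\Omega(\sqrt T)$ and regret $\Omega(T^{3/2})$.*

PROOF. A weight rises only when $\mathbf w_t\cdot\mathbf x_t<y_t\le1$, and then $x_{t,i}w_{t,i}\le1$. It rises by at most $Cx_{t,i}/G_{t,i}\le C$, so its square rises by at most $2C/\sqrt\delta+C^2$. Hence $D=O(\sqrt T)$, and every loss is $O(\sqrt T)$.

For the lower bound, play the opening round. Then pump coordinate 1, transfer to 2, pump 2, and transfer to 3. As in Theorem 1 with $L=0$, this gives $w_3^2\gtrsim T^{3/4}$. Applying Lemma 5(b) to coordinate 3 leaves

$$G_3w_3^2\gtrsim T^{3/8}\,T^{3/4}\ge T.$$

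A transfer with $B=T$ now gives $w_4\gtrsim\sqrt T$. Applying Lemma 5(b) to coordinate 4 yields $\Omega(T)$ rounds of loss $\Omega(\sqrt T)$. $\square$

*Remark.* Since $\operatorname{tr}(G_T)=O(\sqrt T)$, bound (1) is $O(T^{3/2})$, and this instance attains it. So $D$ cannot be replaced in (1) by any function of $\|\mathbf w_1-\mathbf w^*\|$, which equals 1 here. Moreover, $D\operatorname{tr}(G_T)=O(T)$. The bound $O(D\operatorname{tr}(G_T))$ used in [8] for the comparison with NN-PA therefore fails for the diagonal method at every fixed $C$, even without noise.

## 5. IMPACT OF THE NON-NEGATIVE CONSTRAINT

Section 5.2.5 of [8] reports that removing the constraint makes the method less robust. We prove a worst-case counterpart, and also examine a tighter constraint. The data remain non-negative in both cases.

**THEOREM 3.** *Fix $k\ge2$ and $C,\delta>0$. Consider diagonal NN-APA-II on noiseless instances of Section 2.1, with $T$ sufficiently large.*

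*(a) If clipping is omitted from (2), the worst-case cumulative loss is $\Omega(T^{1/2+\lfloor k/2\rfloor/4})$.*

*(b) If the weights are clipped to $[0,1]^k$, it is $\Theta(T^{3/4})$.*

PROOF. (a) Take $\mathbf w^*=\mathbf b_k$ and $y=x_k$, and write $\mathbf e=\mathbf w-\mathbf w^*$. The residual is $\mathbf e\cdot\mathbf x$. Call $(i,i')$ a *pair of height $H$* if $e_i$ and $-e_{i'}$ are both positive and $\Theta(H)$. After the opening round, $(1,k)$ is a pair of height 1.

To pump a pair, play $n$ rounds with

$$\mathbf x=\frac{|e_{i'}|\,\mathbf b_i+e_i\,\mathbf b_{i'}}{e_i+|e_{i'}|}-\eta\,\mathbf b_i .$$

The residual is $-\eta e_i\neq0$. For small enough $\eta>0$, both errors stay within a factor 2 of their initial values, and both nonzero entries of $\mathbf x$ are $\Theta(1)$. Afterwards $G_i$ and $G_{i'}$ are $\Theta(\sqrt T)$.

Next let $H_0=e_i$, $N=\lfloor G_i/(4C)\rfloor$ and $\xi=c_0/\sqrt N$. Choose an unused coordinate $j$ and present $\mathbf x=\mathbf b_i+\xi\mathbf b_j$ for $N$ rounds. While the residuals lie in $[H_0/4,H_0]$, we have $\kappa H_0/4\le\tau\le2CH_0$. Then $e_i$ falls by at most $H_0/2$ in total, and $0\le-\xi e_j\le H_0/4$ by (4). By induction the residuals stay in that interval.

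Since $G_j=\Theta(1)$, we end with $-e_j=\Theta(H_0\sqrt N)=\Theta(HT^{1/4})$. The same procedure with signs reversed, applied to $i'$ and another unused coordinate $j'$, makes $(j',j)$ a pair of height $HT^{1/4}$.

With $p=\lfloor k/2\rfloor$, repetition gives a pair of height $T^{(p-1)/4}$. One more pump gives its positive coordinate energy $\Omega(T^{p/2})$. Lemma 5(a) then yields cumulative loss $\Omega(T^{1/2+p/4})$.

(b) Lemma 1 still holds, and each coordinate of $\mathbf w_t-\mathbf w^*$ has absolute value at most 1. Summing the lemma gives $\kappa\sum_t\ell_t^2\le\operatorname{tr}(G_T)=O(\sqrt T)$, so $\sum_t\ell_t=O(T^{3/4})$.

Conversely, play the opening round, pump coordinate 1, and drain it. The weights stay in $[0,1]^k$, and the loss is $\Omega(T^{3/4})$. $\square$

Thus for $k\ge4$, clipping at zero is what makes the noiseless loss of NN-APA-II sublinear. Even a box containing the comparator does not recover the $O(\sqrt T)$ loss of NN-PA.

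## 6. RELATED WORK

PA learning is due to Crammer et al. [5], and its non-negative form to Blondel et al. [3]. Liu et al. [8] combined it with the adaptive metrics of [6, 9]. Abdukhakimov et al. [1] later proposed closely related preconditioned Polyak steps and left their analysis open. Combettes and Vũ [4] analyze projections in changing metrics when the relative increases of the metric are summable. That condition can fail for NN-APA, and our upper bound quantifies the consequence. The idea that sign constraints can act as regularization is known in batch least squares [11].

Several negative results are known for AdaGrad. Hazan et al. [7] prove linear regret when the dimension is large relative to the horizon. Besançon and Le [2] construct a convex $(L_0,L_1)$-smooth function on which diagonal AdaGrad diverges. Closest to our work, Orabona and Pál [10, Theorem 3] show that scale-free mirror descent can have regret $\Omega(T^{3/2})$ on an unbounded domain with adversarial linear losses. Lemma 5(b) uses their mechanism, in which an iterate that has moved far away returns slowly. Our noiseless sequences are more restricted: all losses vanish at one common point, and every update moves toward that point in the current metric. The distance must therefore be created through the interaction of coordinates.

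On the positive side, Vaswani et al. [12, Theorem 5] obtain constant regret for AdaGrad on smooth convex losses under interpolation, assuming bounded iterates. Their accumulated gradients shrink with the residual. NN-APA accumulates $x_{t,i}^2$ whenever the residual is nonzero, which is what Lemma 3 exploits. We know of no earlier result giving the rank-dependent exponents of Theorem 1, or a sublinear loss bound for NN-APA-II that is independent of its trajectory.

## 7. CONCLUSIONS

For absolute loss, bounded non-negative data and fixed parameters, we determined the worst-case error of diagonal NN-APA-II at every rank $k\ge2$ and every noise level. We also showed that the published bound (1) for diagonal NN-APA-I is attained without noise when $k\ge5$.

The hard sequences are adversarial and depend on $T$, $C$ and $\delta$, so they do not contradict the experiments of [8]. We have not determined the rates for full-matrix adaptation, for positive insensitivity $\epsilon$, for parameters tuned to the horizon, or for NN-APA-I with $k\le4$.

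## Appendix: Proof of the Upper Bounds in Theorem 1

A round with $\ell_t=0$ can be replaced by $(0,0)$ without changing the iterates or increasing the noise. We may therefore assume $G_{t,i}^2=G_{t-1,i}^2+x_{t,i}^2$ in every round. Define

$$\mathbf e_t=\mathbf w_t-\mathbf w^*,\qquad h_{t,i}=G_{t-1,i},\qquad S_t=\sum_ih_{t,i},\qquad E_t=\sum_ih_{t,i}e_{t,i}^2,$$

$$\Gamma_t=\sum_i\frac{x_{t,i}^2e_{t,i}^2}{2h_{t,i}},\qquad R_t=\sum_i\frac{x_{t,i}^2}{h_{t,i}^3},\qquad \lambda=\sqrt{1+1/\delta}.$$

Since $h_{t+1,i}-h_{t,i}\le x_{t,i}^2/(2h_{t,i})$, Lemma 1 gives

$$E_{t+1}\le E_t+\Gamma_t-\kappa\ell_t^2+2C(\ell_t^*)^2. \tag{5}$$

Since $h_{t+1,i}\le\lambda h_{t,i}$, we also have

$$\sum_tR_t\le\lambda^3\sum_{i,t}\frac{h_{t+1,i}^2-h_{t,i}^2}{h_{t+1,i}^3}\le k\lambda^3\int_\delta^\infty s^{-3/2}\,ds=O(1). \tag{6}$$

**Step 1: two bounds on $\Gamma_t$.** We omit the index $t$ in the following lemma.

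**LEMMA 6.** *For every $I\subseteq\{1,\dots,k\}$,*

$$\Gamma\le E\sum_i\Big(\frac1{h_i}-\frac1S\Big)\frac{x_i^2}{2h_i}+(\ell+\ell^*)\sqrt{kRE}, \tag{7}$$

$$\Gamma\le E\sum_{i\in I}\frac{x_i^2}{2h_i^2}+\sum_{i\notin I}\frac1{2h_i}+\ell\sqrt{kRE}. \tag{8}$$

PROOF. Assume $\mathbf x\ne0$, since otherwise $\Gamma=0$. We use $|e_i|\le\sqrt{E/h_i}$ and $\sum_ix_ih_i^{-3/2}\le\sqrt{kR}$.

For (7), let $\rho=\mathbf e\cdot\mathbf x$, so that $|\rho|\le\ell+\ell^*$. Define

$$e_i'=e_i-\rho\,\frac{x_i/h_i}{\sum_jx_j^2/h_j}.$$

This is the projection of $\mathbf e$ onto $\{\mathbf v:\mathbf v\cdot\mathbf x=0\}$ in the metric $\operatorname{diag}(h_i)$. Hence $E'=\sum_ih_i(e_i')^2\le E$. Also $x_i|e_i-e_i'|\le|\rho|$, and so

$$\sum_i\frac{x_i^2\big(e_i^2-(e_i')^2\big)}{2h_i}\le|\rho|\sum_i\frac{x_i(|e_i|+|e_i'|)}{2h_i}\le|\rho|\sqrt{kRE}.$$

If $E'=0$, this proves (7). Otherwise put $f_i=e_i'\sqrt{h_i/E'}$ and $z_i=x_i/\sqrt{h_i}$. The vector $\mathbf f$ has unit length and is orthogonal to $\mathbf z$, so $\mathbf z=\sum_iz_i(\mathbf b_i-f_i\mathbf f)$. The triangle and Cauchy–Schwarz inequalities give

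$$\|\mathbf z\|^2\le\Big(\sum_iz_i\sqrt{1-f_i^2}\Big)^2\le S\sum_i\frac{z_i^2(1-f_i^2)}{h_i}.$$

Consequently,

$$\sum_i\frac{x_i^2(e_i')^2}{h_i}=E'\sum_i\frac{z_i^2f_i^2}{h_i}\le E\sum_i\Big(\frac1{h_i}-\frac1S\Big)z_i^2,$$

which proves (7).

For (8), bound the terms with $i\in I$ using $e_i^2\le E/h_i$. For the others we use non-negativity:

$$0\le x_iw_i\le\mathbf w\cdot\mathbf x\le1+\ell,\qquad 0\le x_iw_i^*\le1.$$

Thus $v=x_i|e_i|$ satisfies $0\le v\le1+\ell$. This implies $v^2\le1+2\ell v$, which is clear if $v\le\ell$ and otherwise follows from $(v-\ell)^2\le1$. Therefore

$$\frac{x_i^2e_i^2}{2h_i}\le\frac1{2h_i}+\ell\sqrt E\,\frac{x_i}{h_i^{3/2}},$$

and summing gives (8). $\square$

**Step 2: a majorant.** Inequality (8) lets us charge each coordinate either multiplicatively or additively. We switch to the additive charge once its metric entry is large enough.

Put $A=1+L$ and $\gamma_{t,i}=h_{t,i}/\sqrt\delta\ge1$. Writing $\wedge$ for the minimum, define

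$$P_t=kA\,\frac{\prod_i\gamma_{t\wedge\sigma_i,\,i}}{\sum_i\gamma_{t\wedge\sigma,\,i}},\qquad
\sigma_i=\min\{t\le T:\gamma_{t,i}P_t>T\},\qquad \sigma=\min_i\sigma_i,$$

with $\sigma_i=T+1$ if the set is empty. This is a valid recursion, because $t\wedge\sigma_i$ depends only on the tests made before time $t$.

The ratio $\prod_i\gamma_i/\sum_i\gamma_i$ is non-decreasing in each argument. Hence

$$P_1=A,\qquad P_t\le P_{t+1}\le\lambda^kP_t.$$

We claim that

$$V_t:=E_t+\frac\kappa2\sum_{s<t}\ell_s^2+\Big(2C+\frac\kappa2\Big)\sum_{s\ge t}(\ell_s^*)^2\lesssim P_t\qquad(1\le t\le T+1). \tag{9}$$

For $t<\sigma$ apply (7). For $t\ge\sigma$ apply (8) with $I=\{i:\sigma_i>t\}$. Both cases have the form

$$\Gamma_t\le\alpha_tE_t+d_t+(\ell_t+\ell_t^*)\sqrt{kR_tE_t},\qquad \alpha_t\ge0.$$

In the first case $d_t=0$. In the second, each $i\notin I$ has $\gamma_{t,i}P_t>T$ by monotonicity. So in both cases $d_t\le kP_t/(2\sqrt\delta\,T)$.

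To bound $\alpha_t$, use $v-v^2/2\le\log(1+v)\le v$ for $v\ge0$. These inequalities give

$$\frac{x_{t,i}^2}{2h_{t,i}^2}\le\log\frac{h_{t+1,i}}{h_{t,i}}+\frac{x_{t,i}^2}{4\sqrt\delta\,h_{t,i}^3},\qquad
\sum_i\frac{x_{t,i}^2}{2h_{t,i}S_t}\ge\log\frac{S_{t+1}}{S_t}.$$

By the definition of $P_t$, in both cases

$$\alpha_t\le\log\frac{P_{t+1}}{P_t}+\frac{R_t}{4\sqrt\delta}.$$

The remaining term satisfies

$$(\ell_t+\ell_t^*)\sqrt{kR_tE_t}\le\frac\kappa2\ell_t^2+\frac\kappa2(\ell_t^*)^2+\frac k\kappa R_tE_t.$$

Substituting in (5) and using $E_t\le V_t$ gives $V_{t+1}\le V_t\exp(\alpha_t+kR_t/\kappa)+d_t$. With $c=k/\kappa+1/(4\sqrt\delta)$, we obtain

$$\frac{V_{t+1}}{P_{t+1}}\le\frac{V_t}{P_t}\exp(cR_t)+\frac{k}{2\sqrt\delta\,T}.$$

Since $V_1\lesssim A$, claim (9) follows from (6).

**Step 3: the nested square roots.** Put $\beta_i=\gamma_{\sigma_i,i}$. A coordinate that maximizes $\gamma_{\sigma,i}$ has $\sigma_i=\sigma$. We can therefore relabel so that

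$$\sigma=\sigma_1\le\sigma_2\le\dots\le\sigma_k,\qquad \beta_1=\max_i\gamma_{\sigma,i}.$$

For $t\ge\sigma$, the denominator of $P_t$ lies between $\beta_1$ and $k\beta_1$. Hence

$$P_{\sigma_j}\ge A\beta_2\cdots\beta_j\quad(j\ge2),\qquad P_{T+1}\le kA\beta_2\cdots\beta_k. \tag{10}$$

Let $T'=2\lambda^{k+1}T$. For every $j$,

$$\beta_jP_{\sigma_j}\le T'. \tag{11}$$

Indeed, if $\sigma_j=1$, the left side equals $A\le2T$. Otherwise $\gamma_{t,j}P_t\le T$ at $t=\sigma_j-1$, and one round multiplies this product by at most $\lambda^{k+1}$.

Take any $2\le j_1<\dots<j_p\le k$, and set $Q_0=A$ and $Q_s=A\beta_{j_1}\cdots\beta_{j_s}$. Since every $\beta_i\ge1$, (10) and (11) give $\beta_{j_s}Q_s\le T'$. Equivalently, $Q_s\le\sqrt{T'Q_{s-1}}$. By induction,

$$A\beta_{j_1}\cdots\beta_{j_p}\le T'(A/T')^{2^{-p}}\lesssim T\nu^{2^{-p}}\qquad(0\le p\le k-1). \tag{12}$$

**Step 4: conclusion.** By (9), (10) and (12) with $p=k-1$,

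$$\sum_t\ell_t^2\lesssim P_{T+1}\lesssim T\nu^{2^{1-k}}.$$

Cauchy–Schwarz then gives $\sum_t\ell_t\lesssim T\nu^{2^{-k}}$.

To bound $D$, it suffices to bound $\mathbf e_{T+1}$ on every instance, since any final segment of rounds can be replaced by $(0,0)$. By (9) and (10),

$$e_{T+1,i}^2\le\frac{V_{T+1}}{h_{T+1,i}}\lesssim\frac{A\beta_2\cdots\beta_k}{\beta_i}.$$

For $i\ge2$, this is $O(T\nu^{2^{2-k}})$ by (12) with $p=k-2$.

For $i=1$, the same bound follows once we show $\beta_2\lesssim\beta_1$. If $\sigma_2=\sigma_1$, then $\beta_2\le\beta_1$. Otherwise $\sigma_1\le T$, so $\beta_1P_{\sigma_1}>T$, while (11) gives $\beta_2P_{\sigma_1}\le T'$. Thus $\beta_2\le(T'/T)\beta_1$, which completes the proof. $\square$
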